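# From Biased Sampling to Weighted Counting: The Reach of Stable Samplers on Spin Glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling yields sound lower bounds on weighted model counts even when the samples are biased. We ask how large these bounds can be when the log-weights form a $p$-spin glass without external field and the sampler is stable, that is, approximately Lipschitz in the instance. On the sphere, we give a linear-time local search method whose bound approaches an explicit exponent. For all pure models, and for mixtures satisfying a unimodality condition, no stable sampler has a larger expected exponent, whatever its running time. For Boolean variables we prove a one-sided result: beyond the predicted dynamical threshold, the expected exponent of every stable sampler falls strictly below the exponent of the expected count.

## 1 Introduction

The classical route from sampling to counting needs nearly uniform samples [Jerrum *et al.*, 1986]. Gomes, Hoffmann, Sabharwal, and Selman [2007] showed that lower bounds need much less. Their method, `SampleCount`, uses local search to guide an unbiased estimator and then applies Markov's inequality. A poor sampler weakens the bound but leaves it valid. Their theorem says nothing about how much is lost, which they measured by experiment. We study the question this leaves open: *when accurate sampling is out of reach, how much of the count can a biased sampler still certify?*

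We work with spin glasses, the standard random models in which local search gets trapped. An assignment $\sigma$ to $N$ variables has weight $e^{H(\sigma)}$, where $H$ is a random polynomial whose covariance is given by a polynomial $\xi$. The weighted count $Z$ is the average weight, and $\mathbb E Z=e^{N\xi(1)/2}$. We allow any *stable* sampler. This class contains Langevin dynamics, annealing, and Lipschitz message passing, run for any number of rounds independent of $N$.

For variables on the sphere, the answer is governed by

$$
V(\xi)=\frac{\xi(1)}2-\frac12\int_0^1\max_{0\le u<r}\Big[\xi'(u)-\frac{u}{r(r-u)}\Big]\,dr. \tag{1}
$$

We prove three results.

- **An algorithm (Theorem 1).** On the sphere, for every $\xi$ and $\varepsilon>0$, a constant number of gradient evaluations certifies the bound $e^{N(V-\varepsilon)}$ with probability at least $1-\varepsilon$, for large $N$. The confidence guarantee holds on every instance.
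- **Its optimality (Theorem 2).** On the sphere, suppose that the sublevel sets of $u+\xi''(u)^{-1/2}$ are intervals, as they are for every pure model $\xi(q)=\beta^2q^p$. Then no estimate built on a stable sampler has expected logarithm above $NV+o(N)$.
- **A Boolean barrier (Theorem 3).** On $\{-1,1\}^N$, for every $\xi$ beyond the predicted dynamical threshold, such estimates have expected logarithm at most $\log\mathbb EZ-\Omega(N)$.

Earlier work addresses the two ends of (1). For optimization on the sphere, the best value of $H/N$ reachable by Lipschitz algorithms is $\int_0^1\sqrt{\xi''}$ [Subag, 2021; Huang and Sellke, 2022; 2023]. This is the zero-temperature limit of (1).

For sampling on the sphere, the predicted limit is the condition $\xi'(u)\le u/(1-u)$, which is exactly when the integral in (1) vanishes. The samplers of Huang *et al.* [2024a; 2024b] have a much stronger guarantee than ours, in total variation, but stop short of this limit. Ghio *et al.* [2023] predict that standard diffusion and autoregressive samplers stop short as well. El Alaoui *et al.* [2023] derive hardness of stable Boolean sampling from shattering, and El Alaoui [2024] proves shattering from the predicted threshold onward, to leading order in large $p$. For sparse formulas, a recent preprint gives a sampler up to the analogous threshold [arXiv:2612.35227]. To our knowledge, the exact loss beyond the threshold, over all stable samplers, has not been determined before.

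### 1.1 Main Idea

**(a) From sampling to lower bounds [Gomes *et al.*, 2007].** Divide the weight of a sampled assignment by the probability of the choices that produced it. The result has mean at most $Z$. Its expected logarithm is at most the sampler's average log-weight plus its entropy. A good sampler must therefore find heavy assignments, and also many different ones. The entropy is the difficult term, since it cannot be read off from a few samples.

**(b) Inflating the sphere.** We grow the squared radius of the sphere from $0$ to $N$ and run local search along the way. This is annealed importance sampling [Jarzynski, 1997; Neal, 2001] along a particular path. The certified exponent grows in proportion to the radial slope of $H$ at the current point. We show that once local search stops making progress, this slope equals an explicit function $g(q)$, where $q$ measures how tightly the search is trapped. No mixing is assumed. The algorithm therefore gains at least $\min g$ at each radius, which gives (1).

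**(c) Deflating an optimal sampler.** Local search cannot make much progress from a nearly optimal stable sampler, because the result would be a better stable sampler. So the same slope formula applies to it. Stability also keeps it out of strictly attracting traps, and under our condition on $\xi$ the remaining traps have slope $\min g$. Shrinking the sphere now gives a differential inequality for the optimum that matches the algorithm. The entropy never has to be computed.

## 2 Preliminaries

Write $R(x,y)=\langle x,y\rangle/N$. An instance $G=(G^{(2)},\dots,G^{(d)})$ consists of tensors with independent standard Gaussian entries, and carries the Euclidean norm. Fix $\xi(q)=\sum_{p=2}^d\beta_p^2q^p\not\equiv0$ and let

$$
H(x)=\sum_{p=2}^d\beta_pN^{-(p-1)/2}\langle G^{(p)},x^{\otimes p}\rangle ,
\qquad \mathbb E\,H(x)H(y)=N\xi(R(x,y)).
$$

The domain $\Omega$ is the sphere of radius $\sqrt N$, except in Section 5, where it is $\{-1,1\}^N$. With $\nu$ the uniform probability measure on $\Omega$, the weighted count is $Z=\int e^H d\nu$. Constants $C$ do not depend on $N$.

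A *sampler* is a sequence of maps $\sigma=A_N(G,\omega)\in\Omega$, where $\omega$ is an independent random seed. Let $\pi_G$ be the density of $\sigma$ given $G$, relative to $\nu$. The sampler's *score* is

$$
s_N(A)=\tfrac1N\,\mathbb E\,[H(\sigma)-\log\pi_G(\sigma)],
$$

or $-\infty$ if there is no density. The difference $\mathbb E\log Z-Ns_N(A)$ is the expected Kullback–Leibler divergence of the sampler from the target $e^H\nu/Z$.

A sequence of maps $A_N(G,\omega)$ into the ball of radius $2\sqrt N$ is *stable* if the following holds. For every $\delta>0$ there are a constant $L$ and maps $\tilde A_N$, each $L$-Lipschitz in $G$ for every $\omega$, with

$$
\limsup_N \tfrac1N\mathbb E|A_N-\tilde A_N|^2\le\delta .
$$

Neither the running time nor the dependence on $\omega$ is restricted.

Suppose a sampler generates a trace $y$ and an output $\sigma$ with joint density $a_G(y,\sigma)$. An *estimate built on the sampler* is

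$$
\hat Z=e^{H(\sigma)}\,b_G(y\mid\sigma)/a_G(y,\sigma),
$$

where $b_G(\cdot\mid\sigma)$ is any sub-probability density. This form covers `SampleCount` and sequential and annealed importance sampling [Del Moral *et al.*, 2006].

**Proposition 1.** *For every instance, $\mathbb E[\hat Z\mid G]\le Z$. Hence $2^{-\alpha}$ times the minimum of $t$ independent estimates exceeds $Z$ with probability at most $2^{-\alpha t}$. Moreover, $\mathbb E\log\hat Z\le Ns_N(A)$.*

*Proof.* We have $\mathbb E[\hat Z\mid G,\sigma]\le e^{H(\sigma)}/\pi_G(\sigma)$. Apply Markov's inequality, as Gomes *et al.* do, and Jensen's inequality. □

We use Gaussian concentration and the Gaussian Poincaré inequality freely. We also need two standard facts; see, for example, Subag [2021].

**Proposition 2.** *(i) For a large constant $C$, the convex set $\mathcal K$ on which every $G^{(p)}$ has injective norm at most $C\sqrt N$ has probability $1-e^{-\Omega(N)}$. On it, $\|D^jH(x)\|\le C'N^{1-j/2}(1+R(x,x))^d$ for all $j$.*

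*(ii) With probability $1-o(1)$, uniformly over $|x|\le2\sqrt N$, the spectral distribution of $\nabla^2H(x)$ is within $o(1)$, in bounded-Lipschitz distance, of the semicircle law of radius $2\sqrt{\xi''(R(x,x))}$.*

## 3 Weighted Counting Using Local Search

It is convenient to work in $\mathbb R^N$. Choose a smooth positive function $\chi$ on $[0,\infty)$ with $\chi(t)\ge\sqrt t$, and with equality for $t\ge1/4$. Put $\Pi x=x/\chi(R(x,x))$. For $|x|\ge\sqrt N/2$ this is the radial projection onto $\Omega$.

Let $H_r(x)=H(\sqrt r\,x)$. This is a model of the same kind, with covariance $\xi_r(q)=\xi(rq)$. Our method, `InflateCount`, has $n$ stages, and stage $j$ uses the potential

$$
U_j(x)=H_{j/n}(\Pi x)-|x|^2/2 .
$$

Let $k_j(x,\cdot)$ be the Gaussian density with mean $x+h\nabla U_j(x)$ and covariance $2hI$.

```
Params: integer n; reals τ, h > 0
Input : An instance G
Output: An estimate Ẑ and a sample σ
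begin
    x ← a standard Gaussian vector;  W ← 0
    for j ← 0 to n−1 do
        t ← a uniform random number in [0, τ]
        repeat ⌈t/h⌉ times
            draw x' from k_j(x, ·)
            W ← W + U_j(x') − U_j(x) + log k_j(x', x) − log k_j(x, x')
            x ← x'
        W ← W + U_{j+1}(x) − U_j(x)
    return Ẑ = e^W · 1[|x| ≥ √N/2]  and  σ = √N x/|x|
end
```

Algorithm 1: `InflateCount`

### 3.1 Analysis of Local Search at Rest

In this subsection we fix one model $H$, take $G\in\mathcal K$, and set $U(x)=H(\Pi x)-|x|^2/2$. The inner loop of Algorithm 1 discretizes the Langevin diffusion

$$
dx_t=\nabla U(x_t)\,dt+\sqrt2\,dB_t .
$$

Let $P_t$ be its semigroup and $\mathcal L$ its generator. Write $m_t(x_0)=\mathbb E\,x_t$ and $J_{s,t}=\partial x_t/\partial x_s$. Expectations here are over $B$, and constants may depend on the time horizon.

The Hessian of $U$ is bounded, so $x_t$ is a $C$-Lipschitz function of $x_0$, of $G\in\mathcal K$, and of $B$. While $|x_t|\ge\sqrt N/2$, the norm $|x_t|$ moves as it would for $H=0$. Thus $R(x_0,x_0)\to1$ implies $R(x_t,x_t)\to1$.

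Call a density $\rho$ *$\eta$-resting* if

$$
I(\rho):=\tfrac1N\mathbb E_\rho|\nabla\log\rho-\nabla U|^2\le\eta
\quad\text{and}\quad
\rho\big(|R(x,x)-1|>\eta\big)\le\eta .
$$

This is a version of the local stationarity of Liu *et al.* [2024]. Its role comes from the standard identity for the law $\rho_t$ of the diffusion:

$$
\frac{d}{dt}\mathcal F(\rho_t)=I(\rho_t),\qquad
\mathcal F(\rho)=\tfrac1N\big[\mathbb E_\rho H(\Pi x)-\mathrm{KL}(\rho\,\|\,\mathcal N(0,I))\big]. \tag{2}
$$

Define the *slope* $\ell(x)=R(\Pi x,\nabla H(\Pi x))$, and for $0\le q<1$ let

$$
g(q)=\frac q{1-q}+\xi'(1)-\xi'(q),\qquad
\mu(q)=\frac1{1-q}+(1-q)\,\xi''(q).
$$

We will show that resting laws obey the equilibrium equations of Crisanti *et al.* [1993]. Rigorous derivations of such equations, such as that of Ben Arous *et al.* [2006], prescribe the starting law. We must allow it to depend on $G$ arbitrarily, and the next lemma makes this possible.

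For $\theta\in\{0,1\}$ and $w\in\mathbb R^N$, let $F(x)=\langle\theta x+w,\nabla H(x)\rangle$. Write $H^b$ and $F^b$ for these functions with $G$ replaced by $b$. Summing over an orthonormal basis of instances, put

$$
M(y,x)=\sum_b\nabla(H^b\circ\Pi)(y)\,\nabla F^b(x)^{\mathsf T}.
$$

Differentiating the covariance of $H$ shows the following when $R(y,y)=1+o(1)$ and $|x|,|w|=O(\sqrt N)$. Up to a matrix of bounded rank and norm, $M(y,x)$ is the identity times

$$
\xi''(R(x,y))\,R(\theta x+w,y)+\theta\,\xi'(R(x,y))+o(1). \tag{3}
$$

**Lemma 1.** *Fix $T$. With probability $1-o(1)$ over $G$, for all $t\le T$ and all $|x_0|,|w|\le2\sqrt N$ simultaneously,*

$$
\mathbb EF(x_t)-F(m_t)=\int_0^t\mathbb E\,\mathrm{tr}\big[J_{s,t}\big(M(x_s,x_t)-M(x_s,m_t)\big)\big]ds+O(N^{7/8}).
$$

*Proof.* First fix $x_0,w,t$. Write $F(x)=\langle G,\Theta(x)\rangle$, where $\Theta$ does not depend on $G$, and let $\phi(G)=\mathbb E\Theta(x_t)-\Theta(m_t)$. The left side of the claim is $\langle G,\phi(G)\rangle$. The derivative of $x_t$ in the direction $b$ is

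$$
\partial_bx_t=\int_0^tJ_{s,t}\nabla(H^b\circ\Pi)(x_s)\,ds ,
$$

and therefore

$$
\langle a,\partial_b\phi\rangle=\mathbb E\langle\nabla F^a(x_t)-\nabla F^a(m_t),\partial_bx_t\rangle . \tag{4}
$$

Summing over $a=b$ shows that the integral in the claim is $\operatorname{div}\phi$.

We next bound $\phi$ and $D\phi$ on $\mathcal K$. The vector $v=x_t-m_t$ is centered and $C$-Lipschitz in $B$. For every scalar- or vector-valued $j$-linear map $S$,

$$
\mathbb E|S[v^{\otimes j}]|^2\le CN^{j-1}\|S\|_{\rm HS}^2 .
$$

Indeed, Poincaré's inequality gives this bound for the variance. The mean vanishes if $j=1$. If $j\ge2$, its squared norm is at most $\|S\|_{\rm HS}^2\,\mathbb E\langle v,v'\rangle^j\le CN^{j/2}\|S\|_{\rm HS}^2$, where $v'$ is an independent copy of $v$.

For $|a|=1$ we can expand $F^a(m_t+v)=\sum_jN^{-(j-1)/2}S_j[v^{\otimes j}]$ with $\|S_j\|_{\rm HS}\le C$. It follows that

$$
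|\phi|\le C,\qquad \mathbb E|\nabla F^a(x_t)-\nabla F^a(m_t)|^2\le C/N .
$$

Also $|\partial_bx_t|\le C|b|$ and $\sum_b|\partial_bx_t|^2\le CN$. By (4), $\|D\phi\|\le CN^{-1/2}$ and $\|D\phi\|_{\rm HS}\le C$.

Take $z=\pm N^{1/4}$. The map $G\mapsto G-z\phi(G)$ is injective on the convex set $\mathcal K$. Changing variables, as in Ramer [1974], gives

$$
\mathbb E_G\big[1_{\mathcal K}\det(I-zD\phi)\,e^{z\langle G,\phi\rangle-z^2|\phi|^2/2}\big]\le1 .
$$

We have $\log\det(I-zD\phi)\ge-z\operatorname{div}\phi-z^2\|D\phi\|^2_{\rm HS}$. So the event that $G\in\mathcal K$ and $|\langle G,\phi\rangle-\operatorname{div}\phi|>N^{7/8}$ has probability at most $2\exp(-N^{9/8}+C\sqrt N)$.

Both terms are Lipschitz in $(x_0,w,t)$, with constants polynomial in $N$. A union bound over a net of size $e^{O(N\log N)}$ finishes the proof. □

**Lemma 2.** *For every $\varepsilon>0$ there are $\eta>0$ and $T$ such that the following holds with probability $1-o(1)$ over $G$. If $x$ is drawn from any $\eta$-resting law, then with probability at least $1-\varepsilon$ there are $q\in[0,1)$ and an integer $t\le T$ such that:*

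*(i) $|\ell(x)-g(q)|\le\varepsilon$, and $g(q)=\min_{q\le u<1}g(u)$;*

*(ii) the point $m=m_t(x)$ satisfies $|R(m,m)-q|\le\varepsilon$ and $|\nabla H(m)-\mu(q)m|\le\varepsilon\sqrt N$.*

*Proof.* Restrict to $G\in\mathcal K$ for which Lemma 1 holds with error $o(N)$ up to a horizon that grows slowly with $N$. Suppose the claim fails on this set. Then there are $N\to\infty$, $\eta\to0$, $T\to\infty$, instances, and $\eta$-resting laws $\rho$, each giving mass more than $\varepsilon$ to violating points.

**Step 1: choosing the points.** Call a vector field $f$ *tame* if, for all $j\ge0$,

$$
\|D^jf(x)\|\le C_jN^{(1-j)/2}(1+R(x,x))^{C_j}.
$$

Call a scalar function $\psi$ tame if $\sqrt N\psi$ satisfies these bounds. The operators $\mathcal L$ and $P_t$ preserve tameness; for $P_t$, differentiate the flow and use Gronwall's inequality. If $f$ is tame, so is

$$
\mathcal Sf=\tfrac1N\big(\operatorname{div}f+\langle\nabla U,f\rangle\big).
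$$

Let $\psi$ be $\mathcal Sf$ multiplied by a smooth nonnegative cutoff in $R(x,x)$ that equals $1$ near $1$. Integration by parts gives

$$
\mathbb E_\rho[\psi\,\mathcal Sf]
=-\tfrac1N\mathbb E_\rho\big\langle\nabla\psi+\psi(\nabla\log\rho-\nabla U),f\big\rangle
\le C/N+C\sqrt\eta .
$$

So $\mathcal Sf\to0$ in $\rho$-probability. Apply this to the fields

$$
(Dm_b)^{\mathsf T}m_a\quad\text{and}\quad N\nabla P_s\psi,
\qquad \psi\in\{R(m_a,m_b),\ \tfrac1N\mathrm{tr}\,Dm_a,\ \ell\},
$$

with rational $a,b,s\ge0$. By a diagonal argument, we can pick violating points $x_0$ with $R(x_0,x_0)\to1$ and $\mathcal Sf(x_0)\to0$ for all these fields. By equicontinuity, the convergence holds for real $a,b,s$, locally uniformly.

Pass to a subsequence on which $\ell(x_0)$ has a limit $\ell_*$, and on which $R(m_a,m_b)$ converges at $x_0$ together with all its time derivatives.

**Step 2: the correlation function.** The first family of fields gives

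$$
\partial_bR(m_a,m_b)=R(m_a,\mathcal Lm_b)=-\tfrac1N\mathrm{tr}\big[(Dm_a)^{\mathsf T}Dm_b\big]+o(1). \tag{5}
$$

The right side is symmetric in $a$ and $b$. Hence $R(m_a,m_b)\to c(a+b)$ for a smooth function $c$, with

$$
c(0)=1,\qquad -c'(b)=\lim\tfrac1N\mathrm{tr}\,Dm_b,\qquad c'(0)=-1 .
$$

The numbers $c(2a)$, $-c'(2a)$, $c''(2a)$, and $-c'''(2a)$ are the limits of the normalized squared norms of $m_a$, $Dm_a$, $\dot m_a$, and $D\dot m_a$. All four are therefore nonnegative. So $c$ is nonincreasing with a limit $q\in[0,1)$, and $c',c''\to0$ at infinity.

The second family gives $P_s\psi(x_0)-\psi(x_0)\to0$, because $\mathcal LP_s\psi=\mathcal S(N\nabla P_s\psi)$. By Poincaré's inequality, $\psi(x_s)$ has variance $O(1/N)$. Thus the listed scalars are asymptotically constant along the path. The Markov property and Poincaré's inequality now give, in $L^2$ and for $s\le t$,

$$
R(x_t,x_s)\to c(t-s),\qquad R(m_t,x_s)\to c(t+s),\qquad
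\mathbb E\big[\tfrac1N\mathrm{tr}J_{s,t}\mid x_s\big]\to|c'(t-s)|. \tag{6}
$$

We also have $\nabla U(x_t)=\nabla H(x_t)-(1+\ell_*)x_t+o(\sqrt N)$.

**Step 3: the slope.** Itô's formula gives

$$
\tfrac12\tfrac{d}{dt}\mathbb E|x_t-m_t|^2=N+\mathbb E\langle\nabla U(x_t),x_t-m_t\rangle .
$$

Apply Lemma 1 with $\theta=1$ and $w=-m_t$, and evaluate it by (3) and (6). Writing $u=c(2t)$, $y=c(t-s)$, and $z=c(t+s)$, we get

$$
|c'(2t)|=1-(1+\ell_*)(1-u)+\int_0^t\big[\xi''(y)(y-z)+\xi'(y)-\xi'(z)\big]\,|c'(t-s)|\,ds. \tag{7}
$$

Here $0\le u\le z\le y$. Replacing $z$ by $u$ can only increase the bracket, and turns it into $\partial_y[(y-u)(\xi'(y)-\xi'(u))]\ge0$. So the integral is at most $(1-u)(\xi'(1)-\xi'(u))$. This proves $\ell_*\le g(u)$ for every $u\in(q,1)$.

As $t\to\infty$, we have $z\to q$ uniformly in $s$, and (7) becomes $\ell_*=g(q)$. Thus (i) holds for large $N$.

**Step 4: the mean.** Lemma 1 with $\theta=0$ holds for all $w$ at once. Hence

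$$
\mathbb E\nabla H(x_t)=\nabla H(m_t)+\int_0^t[\xi''(y)-\xi''(z)]\,|c'(t-s)|\,m_s\,ds+o(\sqrt N).
$$

Let $N\to\infty$ and then $t\to\infty$. The range $s\le t/2$ has weight $c(t/2)-c(t)\to0$. On the remaining range, $|m_s-m_t|^2/N$ tends to $c(2s)+c(2t)-2c(s+t)$, which tends to $0$ uniformly. So the integral equals

$$
\big[\xi'(1)-\xi'(q)-(1-q)\xi''(q)\big]\,m_t+o(\sqrt N).
$$

On the other hand, $\dot m_t=\mathbb E\nabla H(x_t)-(1+\ell_*)m_t+o(\sqrt N)$, and $|\dot m_t|^2/N\to c''(2t)\to0$. Substituting $\ell_*=g(q)$ gives $\nabla H(m_t)=\mu(q)m_t+o(\sqrt N)$. Also $R(m_t,m_t)\to q$.

Thus (ii) holds for one large integer $t$ and all large $N$. This contradicts the choice of the points $x_0$. □

### 3.2 Correctness and Quality of `InflateCount`

Let $g_r$ and $\ell_r$ denote $g$ and $\ell$ for the model $H_r$. Direct calculation, with $u=rq$ in (1), gives

$$
\partial_rH_r(\Pi x)=\frac{N\ell_r(x)}{2r},\qquad
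V(\xi)=\int_0^1\frac{\min g_r}{2r}\,dr. \tag{8}
$$

The integrand is bounded and continuous.

**Theorem 1.** *Let $\Omega$ be the sphere. For every $\xi$ and $\varepsilon>0$ there are parameters $n,\tau,h$, independent of $N$, such that:*

*(i) `InflateCount` satisfies $\mathbb E[\hat Z\mid G]\le Z$ for every instance $G$;*

*(ii) for large $N$, $\log\hat Z\ge N(V(\xi)-\varepsilon)$ with probability at least $1-\varepsilon$.*

*Moreover, some stable sampler has $\liminf_N s_N\ge V(\xi)-\varepsilon$.*

*Proof.* The potentials in $W$ telescope. So $e^W$ equals $\exp(U_n(x_{\rm last})-U_0(x_{\rm first}))$ times the ratio of the backward to the forward transition densities. The backward densities integrate to one. Hence $\mathbb E[\hat Z\mid G]$ is the standard Gaussian integral of $e^{H(\Pi x)}$ over $|x|\ge\sqrt N/2$. This is at most $Z$, proving (i).

For (ii), take $G\in\mathcal K$. First replace the inner loop of stage $j$ by the exact diffusion, run for the chosen time $t_j$. Let $x^j$ be its endpoint.

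The functional $\mathcal F$ of (2) starts at $0$ and is always at most $C$. It does not decrease under the diffusion, and it changes by at most $C/n$ when the potential changes. So $\int_0^\tau I\,dt\le C$ in each stage. Given $G$ and the times, the law of $x^j$ is therefore $\eta$-resting, except with probability $C/(\tau\eta)$ over the times.

Fix $n$. Apply Lemma 2(i) to the models $H_{j/n}$ for $1\le j<n$, and recall that slopes are bounded on $\mathcal K$. By taking $\tau$ large, we can make each of the quantities

$$
\limsup_N\ \mathbb E\big[1_{\mathcal K}\,(\min g_{j/n}-\ell_{j/n}(x^j))_+\big]
$$

as small as we wish. Now put $W_0=\sum_j(U_{j+1}-U_j)(x^j)$. By (8),

$$
\frac{W_0}N=\frac1n\sum_{j=1}^{n-1}\frac{\ell_{j/n}(x^j)}{2j/n}+O(n^{-1/2}).
$$

Choosing first $n$ and then $\tau$, we obtain $\mathbb E[1_{\mathcal K}(V-W_0/N)_+]\le\varepsilon^2/8$ for large $N$.

We return to the discrete algorithm. One inner step adds to $W$ the amount

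$$
U_j(x')-U_j(x)-\tfrac12\langle x'-x,\nabla U_j(x)+\nabla U_j(x')\rangle-\tfrac h4\big(|\nabla U_j(x')|^2-|\nabla U_j(x)|^2\big).
$$

By Taylor's theorem, its mean absolute value is $O(h^{3/2}N)$. There are $O(1/h)$ such steps. Since the drift is Lipschitz, the discrete path can be coupled to stay within $O(\sqrt{hN})$ of the diffusion in $L^2$. Hence $\mathbb E[1_{\mathcal K}|W-W_0|]=O(\sqrt h\,N)$, and the final indicator equals $1$ except with probability $O(h)+o(1)$. For small $h$, Markov's inequality gives (ii).

For the last claim, run the exact diffusions on the projection of $G$ onto $\mathcal K$, and normalize the endpoint. Projection onto a convex set is $1$-Lipschitz, so this sampler is stable. By (2), the expected final value of $\mathcal F$ is at least $\mathbb EW_0/N$. Normalizing cannot increase the divergence, and the events $G\notin\mathcal K$ and $|x|<\sqrt N/2$ change the score by $o(1)$. □

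## 4 Optimality Among Stable Samplers

Call $x$ a *$(\gamma,\delta)$-well* if $q=R(x,x)$ lies in $[\gamma,2]$ and

$$
|\nabla H(x)-\mu x|\le\delta\sqrt N\quad\text{for some }\mu\ge2\sqrt{\xi''(q)}+\gamma .
$$

By Proposition 2(ii), a well is strictly attracting in all but $o(N)$ directions. That glassy dynamics avoids such points is a prediction of Cugliandolo and Kurchan [1993]. Huang and Sellke [2025] proved results of this kind for stable algorithms. We give a direct proof of the version we need.

**Lemma 3.** *For every $\gamma>0$ there is $\delta>0$, depending only on $\gamma$ and $\xi$, such that every stable map outputs a $(\gamma,\delta)$-well with probability $o(1)$.*

*Proof.* Suppose not. Replace the map by a sufficiently close $L$-Lipschitz approximation with values in the ball of radius $2\sqrt N$, fix its best seed, and pass to a subsequence. Both $|x|$ and $|\nabla H(x)-\mu x|$ are Lipschitz in $G\in\mathcal K$, so they concentrate. We obtain constants $q\ge\gamma/2$ and $\mu\le C$ such that

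$$
\mu\ge2\sqrt{\xi''(q)}+\gamma/2,\qquad R(x,x)\to q,\qquad |\nabla H(x)-\mu x|\le C\delta\sqrt N
$$

with probability $1-o(1)$. In this proof $C$ depends only on $\gamma$ and $\xi$. The constant $L$ affects only the $o(\cdot)$ terms.

For $0\le\epsilon\le\delta$, split $G=G^0+G^1$ into independent parts, where the degree-$p$ entries of $G^1$ have variance $1-e^{-p\epsilon}$. Write $H=H^0+H^1$ accordingly, and let

$$
m=\mathbb E[x\mid G^0],\quad v=x-m,\quad \varrho^2=\tfrac1N\mathbb E|v|^2,\quad
K=\nabla^2H^0(m),\quad w=\nabla H^1(m).
$$

By concentration, $|v|/\sqrt N=\varrho+o(1)$ and $R(m,m)\le q+o(1)$ in every $L^j$.

The covariance of $H^1$ is given by $\zeta(u)=\xi(u)-\xi(e^{-\epsilon}u)$. Given $G^0$, the vector $w$ is centered Gaussian, with covariance $\zeta'(R(m,m))I$ plus a rank-one term. Since $\xi'(u)\le u\xi''(u)$,

$$
\zeta'(u)\le2\epsilon q\,\xi''(q)+C\epsilon^2\qquad(0\le u\le q). \tag{9}
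$$

Expanding $\nabla H(x)$ around $m$ gives

$$
(\mu-K)v=f+w+e,\qquad
\|e\|_{L^2}\le C\big(\delta+\varrho^2+\sqrt\epsilon\,\varrho+o(1)\big)\sqrt N, \tag{10}
$$

where $f=\nabla H^0(m)-\mu m$ depends only on $G^0$. Let $E$ be the projection onto the eigenvectors of $K$ with eigenvalue at most $\mu-\gamma/4$. By Proposition 2(ii), $I-E$ has rank $o(N)$.

First pair (10) with $v$. We have $\mathbb E\langle f,v\rangle=0$. Also $\mathrm{Cov}(v\mid G^0)\preceq L^2I$, so $\mathbb E|(I-E)v|^2=o(N)$. Therefore

$$
\varrho^2\le C\varrho\,(\sqrt\delta+\varrho^2)+o(1),
$$

uniformly in $\epsilon\le\delta$. For small $\delta$ and large $N$, either $\varrho\le C\sqrt\delta$ or $\varrho\ge1/C$. For each $N$, $\varrho$ is continuous in $\epsilon$ and vanishes at $\epsilon=0$. So the first alternative holds throughout. We now fix $\epsilon=\delta$, which gives $\|e\|_{L^2}\le C\delta\sqrt N$.

Next pair (10) with $Qw$, where $Q$ is $(\mu-K)^{-1}$ on the range of $E$ and zero on its orthogonal complement. The semicircle law gives

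$$
\tfrac1N\mathrm{tr}\,Q\le 2/\mu+o(1)\le\xi''(q)^{-1/2}+o(1).
$$

We have $\mathbb E\langle f,Qw\rangle=0$ and $\mathbb E|(I-E)w|^2=o(N)$. Together with (9), this yields

$$
\tfrac1N\mathbb E\langle v,w\rangle\le2\delta q\sqrt{\xi''(q)}+C\delta^{3/2}+o(1).
$$

Since $\mathbb EH^1(m)=0$, Taylor's theorem shows that $\frac1N\mathbb EH^1(x)$ obeys the same bound.

Finally, $x$ depends only on $G$. The conditional mean of the degree-$p$ part of $G^1$ given $G$ is $(1-e^{-p\delta})G^{(p)}$. By Euler's identity,

$$
\tfrac1N\mathbb EH^1(x)=\delta\,\mathbb ER(x,\nabla H(x))+O(\delta^2)=\delta\mu q+O(\delta^2)+o(1).
$$

Comparing the two estimates gives $\mu\le2\sqrt{\xi''(q)}+C\sqrt\delta$. This is false for small $\delta$. □

Call $\xi$ *unimodal* if every sublevel set of $u\mapsto u+\xi''(u)^{-1/2}$ on $(0,1]$ is an interval. This holds whenever $\xi''$ is log-concave, since the function is then convex. Examples are all pure models and all mixtures of two consecutive degrees.

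**Theorem 2.** *Let $\Omega$ be the sphere and let $\xi$ be unimodal. Then*

$$
\sup_{A\ \mathrm{stable}}\ \limsup_{N\to\infty}s_N(A)=V(\xi).
$$

*In particular, every estimate built on a stable sampler has $\mathbb E\log\hat Z\le NV(\xi)+o(N)$.*

*Proof.* Let $V^*(r)$ be this supremum for the model $H_r$. By Theorem 1 and Proposition 1, it suffices to show that $V^*(1)\le V(\xi)$.

The quantity $u/(r(r-u))-\xi'(u)$ is nonincreasing in $r$. So the radii $r\le1$ for which $g_r$ is minimized at $0$ form an interval $(0,r_0]$, and $r_0>0$. By Jensen's inequality,

$$
V^*(r_0)\le\frac{\xi(r_0)}2=\int_0^{r_0}\frac{\min g_r}{2r}\,dr. \tag{11}
$$

Now fix $r\in(r_0,1]$. We have $g_r'(q)\le0$ exactly when $u=rq$ satisfies $u+\xi''(u)^{-1/2}\le r$. By unimodality, these $q$ form an interval. Since $0$ is not a minimizer, the right endpoint $q_+>0$ of this interval minimizes $g_r$, and $g_r'>0$ on $(q_+,1)$.

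**Nearly optimal samplers are at rest.** Let $\alpha>0$. Take a stable sampler whose score for $H_r$ is at least $V^*(r)-\alpha$ along a subsequence. Rescale its output to have the length of an independent standard Gaussian vector. Then run the diffusion for $H_r$ for a time $t\le1$, using the projection of $G$ onto $\mathcal K$. Let $\rho_t$ be the resulting law given $G$.

Initially, $\mathbb E\mathcal F(\rho_0)$ equals the score up to $o(1)$. The normalized endpoint is again a stable sampler, with score at least $\mathbb E\mathcal F(\rho_t)-o(1)$. At $t=1$ this score is at most $V^*(r)+o(1)$. By (2),

$$
\int_0^1\mathbb E\,I(\rho_t)\,dt\le\alpha+o(1).
$$

Choose $t_N\le1$ with $\mathbb E\,I(\rho_{t_N})\le2\alpha$, and let $x$ be the point reached at time $t_N$. Its normalization is a stable sampler with score at least $V^*(r)-2\alpha$. For each fixed $\eta$, its law is $\eta$-resting except with probability $2\alpha/\eta+o(1)$ over $G$.

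**Their slope is nearly minimal.** Let $\varepsilon_1>0$, and apply Lemma 2 to $H_r$ with some $\varepsilon\le\varepsilon_1$. Suppose its conclusion holds at $x$, and that $\ell_r(x)\ge\min g_r+2\varepsilon_1$. Then

$$
\min_{u\ge q}g_r(u)=g_r(q)\ge g_r(q_+)+\varepsilon_1 .
$$

Slopes are bounded on $\mathcal K$, so $q$ lies in a compact subset of $(q_+,1)$ that does not depend on $\varepsilon$. On this set $g_r'>0$, which means $(1-q)^2\xi_r''(q)<1$. The arithmetic–geometric mean inequality is therefore strict, and

$$
\mu(q)\ge2\sqrt{\xi_r''(q)}+2\gamma
$$

for some $\gamma=\gamma(\varepsilon_1)\in(0,q_+/2)$.

Take $\delta$ from Lemma 3, and then take $\varepsilon$ small in terms of $\gamma$ and $\delta$. By Lemma 2(ii), one of the points $m_t(x)$, with integer $t\le T$, is a $(\gamma,\delta)$-well. Each of these finitely many points, projected onto the ball of radius $2\sqrt N$, is the output of a stable map. By Lemma 3, this event has probability $o(1)$. Hence, for all sufficiently small $\alpha$,

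$$
\mathbb E\,\ell_r(x)\le\min g_r+C\varepsilon_1+o(1).
$$

**Deflation.** Use the same sampler for the model $H_{r'}$, where $r_0\le r'<r$. Its entropy term is unchanged. By (8), its score falls by at most

$$
(r-r')\,\frac{\mathbb E\,\ell_r(x)}{2r}+C(r-r')^2+o(1).
$$

Letting $\alpha\to0$ and then $\varepsilon_1\to0$, we obtain

$$
V^*(r)-V^*(r')\le(r-r')\,\frac{\min g_r}{2r}+C(r-r')^2,
$$

with $C$ uniform on $[r_0,1]$. Sum this over increasingly fine partitions of $[r_0,1]$, and use (11) and (8). □

For pure models the answer has a closed form.

**Corollary 1.** *On the sphere, let $\xi(q)=\beta^2q^p$ with $p\ge3$, and let $\beta_d^2=(p-1)^{p-1}/(p(p-2)^{p-2})$. For $\beta\le\beta_d$, the optimal stable score is $\beta^2/2$. For $\beta>\beta_d$ it is strictly smaller, and equals*

$$
2\beta\sqrt{\tfrac{p-1}p}\,q^{p/2}+\tfrac12\log(1-q)+\tfrac12\big[\xi(1)-\xi(q)-(1-q)\xi'(q)\big]+\Big[\tfrac12\log(p-1)-\tfrac{p-2}p\Big],
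$$

*where $q$ is the largest root in $(0,1)$ of $(1-q)^2\xi''(q)=1$.*

*Proof.* The integral in (1) vanishes exactly when $\xi'(u)\le u/(1-u)$ for all $u\in[0,1)$, that is, when $\beta\le\beta_d$. Otherwise, for $r\ge r_0$, let $u<r$ be the largest root of $(r-u)^2\xi''(u)=1$, and put

$$
\Psi(r)=\int_0^u\sqrt{\xi''}+\tfrac12\log\frac{r-u}r+\tfrac12\big[\xi(r)-\xi(u)-(r-u)\xi'(u)\big].
$$

The partial derivative in $u$ vanishes, so $\Psi'(r)=\min g_r/(2r)$. At $r_0$ we also have $\xi'(u)=u/(r(r-u))$, which gives $r=(p-1)(r-u)$. Substituting shows that $\xi(r_0)/2-\Psi(r_0)$ is the last bracket in the statement. □

That bracket is the exponential growth rate of the expected number of critical points at the threshold energy [Auffinger *et al.*, 2013]. The other terms are the usual expression for the log-weight of one cluster around such a point. In this sense, a stable sampler can certify the total weight of the threshold clusters and no more.

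## 5 Extending the Barrier to Boolean Variables

Now let $\Omega=\{-1,1\}^N$. The cube has no radius to vary, and we do not obtain an exact formula. We can still prove that a linear loss is present everywhere beyond the predicted threshold.

Let $Y$ be a standard Gaussian and put $\psi(t)=\mathbb E\tanh(t+\sqrt t\,Y)$. The model is *beyond the dynamical threshold* if $\psi(\xi'(q))>q$ for some $q\in(0,1)$; see El Alaoui *et al.* [2023]. Let $q_2<1$ be the supremum of such $q$, and define

$$
\Delta=\max_{0\le q_1\le q_2}\ \frac12\int_{q_1}^{q_2}\xi''(q)\big(\psi(\xi'(q))-q\big)\,dq .
$$

The integrand is analytic for $q>0$, so it is positive just to the left of $q_2$. Hence $\Delta>0$.

We need two consequences of the Parisi formula. For a field $h>0$, let

$$
\Phi(h)=\lim_N\tfrac1N\mathbb E\log\int e^{H(\tau)+h\sum_i\tau_i}d\nu(\tau),
$$

$$
\mathrm{RS}(h,q)=\mathbb E\log\cosh\big(h+\sqrt{\xi'(q)}\,Y\big)+\tfrac12\big[\xi(1)-\xi(q)-(1-q)\xi'(q)\big].
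$$

**Proposition 3** [Panchenko, 2014; Jagannath and Tobasco, 2017]. *We have $\Phi(h)\le\mathrm{RS}(h,q)$ for all $q\in[0,1]$. Let $X_0=h$ and*

$$
dX_s=1_{s\ge q}\,\xi''(s)\tanh X_s\,ds+\sqrt{\xi''(s)}\,dB_s,\qquad
\Gamma(s)=\mathbb E\big(\mathbb E[\tanh X_1\mid X_s]\big)^2 .
$$

*If $q$ minimizes $t\mapsto\int_t^1\xi''(s)(\Gamma(s)-s)\,ds$ on $[0,1]$, then $\Phi(h)=\mathrm{RS}(h,q)$.*

**Theorem 3.** *Let $\Omega=\{-1,1\}^N$, and let $\xi$ be beyond the dynamical threshold. Every stable sampler satisfies*

$$
\limsup_{N\to\infty}s_N(A)\le\frac{\xi(1)}2-\frac{\Delta^2}{8\,\xi(1)} .
$$

The proof compares the weight at two distances from a sample, following Franz and Parisi [1995]. As the instance is resampled, a stable sample drifts away from where it began. The outer shells around its successive positions sweep over the original inner shell, so they cannot all be much lighter than it.

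*Proof.* Let $\varphi(q)=\xi(q)-q\xi'(q)+\mathrm{RS}(\xi'(q),q)$. Differentiating gives $\varphi'(q)=\frac12\xi''(q)(\psi(\xi'(q))-q)$.

**Step 1: the bound of Proposition 3 is exact at $q_2$.** Take $q=q_2$ and $h=h_2:=\xi'(q_2)$. For $s\ge q_2$, the variable $|X_s|$ has the law of $|\xi'(s)+\sqrt{\xi'(s)}Y|$. So $\Gamma(s)=\psi(\xi'(s))\le s$ there, with equality at $q_2$.

Both one-sided derivatives of $\Gamma$ at $q_2$ equal $\xi''(q_2)\,\mathbb E\cosh^{-4}X_{q_2}$, which is therefore at most $1$. On $[0,q_2]$, the Hermite expansion writes $\Gamma$ as a power series in $\xi'(s)$ with nonnegative coefficients. So $\Gamma$ is convex there, and $\Gamma(s)\ge s$. The criterion of Proposition 3 follows.

The convex function $\Phi$ lies below $\mathrm{RS}(\cdot,q_2)$ and touches it at $h_2$. Hence $\Phi'(h_2)$ exists and equals $\psi(h_2)=q_2$. By Chernoff's bound and concentration, for every $\delta>0$ the integral defining $\Phi(h_2)$ may be restricted to $|\frac1N\sum_i\tau_i-q_2|\le\delta$ without changing the limit.

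**Step 2: comparison with a planted instance.** Let $\mathsf P$ be the law of $(G,\sigma)$. Let $\mathsf P^*$ have density $e^{H(\sigma)-N\xi(1)/2}$ relative to an independent Gaussian $G$ and uniform $\sigma$. Under $\mathsf P^*$, given $\sigma$, the function $H(\tau)$ is a centered copy of the model plus $N\xi(R(\sigma,\tau))$. Moreover,

$$
\mathrm{KL}(\mathsf P\,\|\,\mathsf P^*)=N\big(\xi(1)/2-s_N(A)\big).
$$

Suppose that $\xi(1)/2-s_N(A)\to\kappa<\infty$ along a subsequence. Fix $q_1\in(0,q_2)$ and a small $\delta>0$. Let $\mathcal E$ be the event $d\mathsf P/d\mathsf P^*\le e^{N(\kappa+\delta)}$. The negative part of $\log(d\mathsf P/d\mathsf P^*)$ has mean at most $1$. So Markov's inequality gives $\mathsf P(\mathcal E)\ge p_0$ for a constant $p_0>0$.

**Step 3: a chain of instances.** Let $G_0,\dots,G_k$ be a stationary Gaussian Markov chain with one-step correlation $1-\epsilon$. Put $\sigma_j=A(G_j,\omega)$, using a common seed. Call a step *good* if both of its endpoints lie in $\mathcal E$ and $|\sigma_j-\sigma_{j+1}|\le\delta\sqrt N$.

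The transition operator is positive semidefinite, so both endpoints lie in $\mathcal E$ with probability at least $p_0^2$. In one step, an $L$-Lipschitz map into $\mathbb R^N$ has mean squared displacement at most $2\epsilon L^2N$. By stability, we can therefore fix $\epsilon$ so that a step is good with probability at least $p_0^2/2$. We then fix $k$ with $(1-\epsilon)^k\xi(1)\le\xi(q_1)$.

A symmetric nonnegative kernel $\mathsf K$ on a probability space satisfies $\langle1,\mathsf K^k1\rangle\ge\langle1,\mathsf K1\rangle^k$ [Blakley and Roy, 1965]. Apply this, for each seed, to the transition kernel restricted to good steps, and average by Jensen's inequality. All steps are good with probability at least $(p_0^2/2)^k$, a positive constant. Huang and Sellke [2025] use positive correlation along a chain in the same way.

**Step 4: covering.** Define

$$
S_*=\{\tau:|R(\tau,\sigma_0)-q_2|\le\delta\},\qquad
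S_j=\{\tau:|R(\tau,\sigma_j)-q_1|\le\delta\}\quad(j<k),
$$

and $S_k=\{\tau:R(\tau,\sigma_k)\ge q_1\}$. Let $Z_*$ and $Z_j$ be the weighted counts of these sets, all computed in the instance $G_0$.

If all steps are good, $R(\tau,\sigma_j)$ changes by at most $\delta$ per step. So every $\tau\in S_*$ lies in some $S_j$, and

$$
Z_*\le Z_0+\dots+Z_k. \tag{12}
$$

Given $G_j$, the instance $G_0$ is independent of $\sigma_j$. If $(G_j,\sigma_j)$ had law $\mathsf P^*$, the log-weight in $G_0$ would therefore be a centered copy of the model plus $(1-\epsilon)^jN\xi(R(\tau,\sigma_j))$. On $S_j$ this added term is at most $N(\xi(q_1)+C\delta)$, and also

$$
1\le\exp\big(N\xi'(q_1)(R(\tau,\sigma_j)-q_1+\delta)\big).
$$

The centered model is invariant in law under sign changes of the variables. So Proposition 3 and Step 1 give, under these planted laws,

$$
\tfrac1N\mathbb E\log Z_j\le\varphi(q_1)+C\delta+o(1),\qquad
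\tfrac1N\mathbb E\log Z_*\ge\varphi(q_2)-C\delta-o(1).
$$

Each normalized logarithm is $\sqrt{\xi(1)/N}$-Lipschitz in $G_0$. A deviation from its mean by $\sqrt{2\xi(1)(\kappa+2\delta)}$ thus has planted probability at most $2e^{-N(\kappa+2\delta)}$. Under the true law, such a deviation occurs together with $\mathcal E$ with probability at most $2e^{-\delta N}$.

So with positive probability, all steps are good and none of these deviations occurs. Then (12) gives

$$
\varphi(q_2)-\varphi(q_1)\le2\sqrt{2\xi(1)(\kappa+2\delta)}+C\delta .
$$

Let $\delta\to0$ and optimize over $q_1$. We obtain $\kappa\ge\Delta^2/(8\xi(1))$. □

Whenever $\frac1N\mathbb E\log Z\to\xi(1)/2$, Theorem 3 is a linear loss against the true log-count. For the pure model with large $p$, this covers $\beta$ from about $\sqrt{2\log p/p}$ to about $\sqrt{2\log2}$ [El Alaoui *et al.*, 2023].

## 6 Conclusion

For spherical spin glasses with unimodal $\xi$, we determined the largest expected exponent that a stable sampler can certify. Local search on a slowly growing sphere approaches it, and keeps the instance-by-instance guarantee that motivated `SampleCount`. For Boolean variables, stable samplers fall linearly short of $\log\mathbb EZ$ everywhere beyond the dynamical threshold. Two questions remain open: whether (1) is optimal for mixtures that are not unimodal, and what the exact Boolean counterpart of (1) is.
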